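# Alternation Bounds for Power-Sum Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-sum inference eliminates each variable of a graphical model at its own temperature. It contains marginalization, MAP and marginal MAP, and is PSPACE-hard once sums and maximizations may alternate. With $a$ binary sum variables and $b$ binary max variables, there are two obvious ways to remove the alternation: maximize over everything, with error $a\log 2$, or sum over everything, with error $b\log 2$. We show that reducing the first error by any constant factor is PSPACE-hard. In contrast, a Hölder decomposition into $T$ ordinary sums divides the second error by $T$, whatever the elimination order. Approximation within any fixed error per variable therefore lies in the polynomial hierarchy. As consequences, PSPACE has interactive proofs with error $2^{-k}$ that toss only $(1+o(1))k$ coins for large polynomial $k$, but none in which the prover sends $O(k)$ bits, unless the polynomial hierarchy collapses.

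## 1 Introduction

Queries on a graphical model differ in how they eliminate variables. Marginalization sums over all of them, MAP maximizes over all of them, and marginal MAP sums over one group before maximizing over the other. Sequential decision problems interleave the two operations many times. Ping, Liu and Ihler [23] treat these queries as a single *power-sum* task, specified by an elimination order and one weight per variable, and bound its value by splitting the weights with Hölder's inequality. The difficulty particular to this task is that eliminations with different weights do not commute.

A natural question is how much of this difficulty survives approximation. Setting all weights to zero gives a MAP problem, and setting all weights to one gives a partition function. Each substitution has an error proportional to the number of weights changed. We would like to know whether these errors can be reduced without paying for every alternation in the order.

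In this work, we answer this question for both substitutions.

1. *The MAP bound cannot be refined.* On binary pairwise models with $a$ sum variables and MAP value $0$, the log value lies in $[0,a\log2]$. It is PSPACE-hard to tell whether it equals $a\log 2$ or is at most $a^\varepsilon$.
2. *The summation bound can be refined by any factor.* A sequence of $T$ ordinary sums gives monotone upper and lower bounds whose gap is at most $1/T$ times the original error. The sums may be approximate, so $O(T)$ quantifier blocks suffice for any order.
3. *Comparable weights need few blocks.* If the weights lie in $[1/\kappa,1]$, inverse-polynomial error on $n$ variables needs only $O(\kappa\log n)$ blocks.
4. *Consequences for interactive proofs.* The first result rests on a proof system for PSPACE with nearly optimal randomness. The second limits the communication of any proof system. It also shows that the PSPACE-hardness of approximating stochastic MAX-3SAT has no bounded-occurrence version, unless the polynomial hierarchy collapses.

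Section 2 fixes notation and Section 3 reviews earlier work. Section 4 derives the decomposition into sums, and Section 5 presents the hardness result. Section 6 gives the consequences and Section 7 concludes. All proofs are in the supplement.

## 2 Background

Let $x=[x_1,\dots,x_n]\in\mathcal X^n$ with $|\mathcal X|=d\ge2$, and let $\theta(x)$ be a real function, such as the sum of the factors of a Markov random field. Logarithms are natural unless marked. The power sum with weight $\tau_i\geq 0$ is

$$\sum_{x_i}^{(\tau_i)}f(x_i)=\Big[\sum_{x_i}f(x_i)^{1/\tau_i}\Big]^{\tau_i},$$

read as a maximum when $\tau_i=0$. The *weighted log partition function* [15, 23] is

$$\Phi_\tau(\theta)=\log\sum_{x_n}^{(\tau_n)}\cdots\sum_{x_1}^{(\tau_1)}\exp\theta(x).$$

It is nondecreasing in $\theta$ and in each weight. We use the sequential Hölder inequality [23, Theorem 4.1] in the following form. For any functions $\theta^t$ and nonnegative weight vectors $w^t$,

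$$\Phi_{\sum_t w^t}\Big(\sum_t\theta^t\Big)\le\sum_t\Phi_{w^t}(\theta^t).\tag{1}$$

After rescaling $\theta$ and $\tau$ together, we may assume $\tau\in[0,1]^n$. Write

$$c_i=1-\tau_i,\qquad \Lambda=\sum_i c_i\log d,\qquad \kappa=1/\min_i\tau_i\in[1,\infty].$$

Monotonicity and (1) compare $\Phi_\tau$ with the MAP value $\Phi_{\mathbf 0}$ and the log partition function $\Phi_{\mathbf 1}$:

$$\Phi_{\mathbf 0}\le\Phi_\tau\le\Phi_{\mathbf 0}+\sum_i\tau_i\log d,\tag{2}$$

$$\Phi_{\mathbf 1}-\Lambda\le\Phi_\tau\le\Phi_{\mathbf 1}.\tag{3}$$

When $\tau\in\{0,1\}^n$, we write $a$ for the number of sum variables and $b$ for the number of max variables, so that $\Lambda=b\log d$. The task is then a game played in the order $x_n,\dots,x_1$. A *strategy* sets each max variable as a function of the variables played before it. Backward induction shows that $\exp\Phi_\tau$ is the maximum, over strategies, of the sum of $\exp\theta$ over the $d^a$ assignments of the sum variables.

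For computational statements, the weights are rational and $\theta$ is given by a Boolean circuit with rational output. This includes graphical models with explicit tables. A task is solved *with $k$ blocks* if a deterministic polynomial-time algorithm solves it using an oracle for quantified Boolean formulas, with at most $k$ blocks of like quantifiers in each query. One block has the power of a MAP oracle. A constant number gives the polynomial hierarchy PH, and an unrestricted number gives PSPACE.

## 3 Related Work

Exact marginal MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete [22], and further alternations lead through a hierarchy of inference problems [24] to PSPACE [20]. With boundedly many alternations, approximation is much easier. Constant-round Arthur–Merlin games collapse [3], and marginal MAP can be approximated by replicating the sum variables [11], or by replication and hashing with an NP oracle [34]. The cost of replication grows exponentially with the number of alternations.

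For unrestricted orders, hardness of approximation follows from IP = PSPACE [19, 28], and holds even for the expected fraction of satisfied clauses [9]; see [1] for a round-preserving version. Taking independent copies gives a hard gap of $a^{1-\varepsilon}$ in $\Phi_\tau$, a vanishing fraction of the range in (2). The obstacle to a larger gap is the randomness spent on error reduction. Bellare, Goldreich and Goldwasser [4] reach error $2^{-k}$ with $O(k)$ additional coins *per round*. Chung and Pass [8] show that derandomized parallel repetition cannot in general avoid this factor of the number of rounds. Dispersers solve the one-round case [26], and interactive proofs are known to tolerate sources with fresh entropy in every block [10]. Our protocol uses the polynomials of Shen [29], in the form of [32], and the standard combination of claims along a curve [2, 19]. Its new features are that it retains every claim and uses every interval of the coin sequence as a challenge.

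The iteration in Section 4 is not new. It is an entropic proximal point method, versions of which have been used for marginal MAP and decision making [16, 17] and for stochastic control [25]. Its rates are of the kind established in [7, 18]. With weights in $\{0,1\}$, it is also the recursive biased-continuation attack on coin flipping [5]. We write it as an instance of (1), show that errors in the sums do not compound, and deduce a bound on alternation. Earlier limits on interactive proofs with $b$ prover bits [12, 13] use simulations taking time exponential in $b$. To our knowledge, Theorems 4.2, 5.1 and 5.2 are new.

## 4 Decomposition into Ordinary Sums

In [23], inequality (1) splits a model into its cliques. We use it to split a model into the iterates of a reweighting procedure. For a positive distribution $q$, write $q_i=q(x_i\mid x_{i+1:n})$. Starting from the uniform distribution $q^0$, define

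$$\ell_t=\log\sum_x e^{\theta(x)}\prod_i(q_i^{t-1})^{c_i},\qquad q^t(x)=e^{\theta(x)-\ell_t}\prod_i(q_i^{t-1})^{c_i}.\tag{4}$$

Each step is pure sum-inference. For $T\ge1$, put $\rho=\max_ic_i=1-1/\kappa$ and, with $0^0=1$,

$$\lambda_t=\frac{\rho^{T-t}}{1+\rho+\dots+\rho^{T-1}},\qquad U_T=\sum_{t=1}^T\lambda_t\ell_t+\lambda_1\Lambda.\tag{5}$$

**Theorem 4.1.** *For every $\theta$, every $\tau\in[0,1]^n$ and every elimination order,*

$$\ell_1\le\ell_2\le\cdots\le\Phi_\tau(\theta)\le\cdots\le U_2\le U_1,\qquad U_T-\ell_T\le\Lambda\min\{1/T,\ e^{-(T-1)/\kappa}\}.$$

The proof is in Section A of the supplement. It applies (1) with the split weights $w_i^t=\lambda_t-c_i\lambda_{t+1}$.

### 4.1 Allowing Approximate Sums

The bounds remain valid, up to a small additive term, when the conditionals in (4) are only approximate. Moreover, each step need only be accurate relative to the approximate output of the previous step. We can therefore compute every step by approximate counting.

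**Theorem 4.2.** *Given $\theta$, $\tau\in[0,1]^n$ and a rational $E>0$, the value $\Phi_\tau(\theta)$ can be computed to additive error $E$, in time polynomial in the input size and $1/E$, with*

$$O\Big(1+\min\Big\{\frac\Lambda E,\ \kappa\log\Big(1+\frac\Lambda E\Big)\Big\}\Big)$$

*blocks. The implied constant is absolute.*

The proof is in Section B. For fixed $d$ and $\varepsilon$, approximation within $\varepsilon n$ thus needs a constant number of blocks, even if sum and max alternate at every variable. By Toda's theorem $\mathrm{PH}\subseteq \mathrm P^{\#\mathrm P}$ [31], it reduces in polynomial time to exact marginalization. Some oracle is necessary unless P = NP, since the task contains MAP.

### 4.2 Connection With Existing Bounds

At $T=1$, Theorem 4.1 is exactly (3). For marginal MAP with max variables $x_B$ and objective $Q(x_B)=\log\sum_{x_A}e^{\theta(x)}$, the iterates satisfy $q^t(x_B)\propto e^{tQ(x_B)}$, and

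$$U_T=\frac1T\log\sum_{x_B}e^{TQ(x_B)}.$$

This is the replicated model of [11]. Theorem 4.1 extends its accuracy to every order while keeping the number of steps at $T$. Unlike the clique bound of [23], it converges to the true value, but its terms are global sums.

## 5 Optimality of the MAP Bound

One might expect a similar refinement of (2), with error $\varepsilon\sum_i\tau_i$. We show that any such refinement is PSPACE-hard.

**Theorem 5.1.** *Fix $0<\varepsilon\le1/2$. Consider binary pairwise models with $\tau\in\{0,1\}^n$ and $\max_x\theta(x)=0$, so that $0\le\Phi_\tau\le a\log2$. In each of the following cases, it is PSPACE-hard to distinguish $\Phi_\tau=a\log2$ from the stated alternative:*

1. *$\Phi_\tau\le a^\varepsilon$;*
2. *$\Phi_\tau\le\varepsilon a$, on models with $n\le a^{1+\varepsilon}$ variables;*
3. *$\Phi_\tau\le\varepsilon a$, on models of degree $O(1)$ whose factors have magnitude $O(\log(1/\varepsilon))$.*

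The proof is in Section D. Consequently, even with exact oracles for MAP, marginalization and marginal MAP, no polynomial-time algorithm always confines $\Phi_\tau$ to an interval of length $(1-\varepsilon)a\log2$, unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}$.

Part 2 complements Theorem 4.2. For small fixed $\varepsilon$, error $\varepsilon a$ is achievable in PH when $b=O(a)$, but is PSPACE-hard when $b$ may be as large as $a^{1+\varepsilon}$.

### 5.1 Polynomials and Claims

We need a game in which a correct player wins on every coin sequence, while an incorrect player wins on very few. Let $\psi$ be a quantified 3-CNF formula with $m\ge2$ variables and at most $m$ clauses, and put $J=m(m+1)$. Over any field $\mathbb F$ there are polynomials $P_0,\dots,P_J$ in $m$ variables, of total degree at most $3m$, with the following properties [29, 32].

- $P_0$ has an explicit formula of size $O(m)$.
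- $P_J$ is the constant $1$ if $\psi$ is true, and $0$ otherwise.
- For $j\ge1$ there is an explicit formula $F_j$ of constant size such that

$$P_j(z)=F_j\big(z,P_{j-1}(z^0),P_{j-1}(z^1)\big).\tag{6}$$

Here $z^0$ and $z^1$ are obtained from $z$ by setting one coordinate, determined by $j$, to $0$ and to $1$. Section C recalls the construction. A *claim of level $j$* is a pair $(z,v)\in\mathbb F^m\times\mathbb F$. It is true if $P_j(z)=v$.

### 5.2 A Protocol That Retains Its Claims

The usual verifier holds one claim and repeatedly exchanges it for a claim of lower level. A prover who guesses a single challenge escapes, and all later coins are wasted.

Algorithm 1 makes two changes. First, it never discards a claim and works on all levels in every round, so a lucky challenge only delays the verifier. Second, it tests each message again after every later toss, using all the coins tossed since that message was sent. To prolong the delay, the prover must have anticipated this entire string.

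The protocol has $R$ rounds of $L$ coins each, so $a=RL$. Let $\mathbb F=\mathrm{GF}(2^\nu)$, where $\nu$ is the least integer of the form $2\cdot3^s$ with $\nu\geq a+3$. We identify a string of at most $a$ bits with a field element by padding it with zeros. This identification is injective on the strings of any one length. Fix distinct elements $\omega_1,\dots,\omega_{2R^2}\in\mathbb F$, and put $D=6mR^2$.

> **Algorithm 1: Verification with retained claims**
>
> **Input:** a formula $\psi$ and integers $R,L\ge1$.
>
> Start with lists $\mathcal L_J=\{(0,1)\}$ and $\mathcal L_0=\dots=\mathcal L_{J-1}=\emptyset$.
>
> **For** $t=1,\dots,R$:
>
> 1. For each $j\ge1$ with a nonempty list $\mathcal L_j=\{(z_s,v_s)\}_{s\le S}$, let $\Gamma_{t,j}:\mathbb F\to\mathbb F^m$ be the curve of degree less than $2S$ with $\Gamma_{t,j}(\omega_{2s-1})=z_s^0$ and $\Gamma_{t,j}(\omega_{2s})=z_s^1$. The prover sends the coefficients of a univariate polynomial $p_{t,j}$ of degree at most $D$. Reject unless, for every $s$,
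> $$v_s=F_j\big(z_s,\,p_{t,j}(\omega_{2s-1}),\,p_{t,j}(\omega_{2s})\big).$$
> 2. Toss a public word $r_t\in\{0,1\}^L$.
> 3. For every polynomial $p_{u,j}$ sent so far, let $\xi=r_ur_{u+1}\cdots r_t\in\mathbb F$ be the concatenation, and append $(\Gamma_{u,j}(\xi),p_{u,j}(\xi))$ to $\mathcal L_{j-1}$.
>
> **Accept** if and only if every claim in $\mathcal L_0$ is true.

**Theorem 5.2.** *If $\psi$ is true, some prover is accepted on all $2^a$ coin sequences. If $\psi$ is false, every deterministic prover is accepted on at most*

$$\big(6mR^3\,2^L\big)^{m(m+1)}$$

*coin sequences. The decision is computed from the transcript by a circuit of size $(mR)^{O(1)}L\log^2(2L)$, constructible in time polynomial in $m$, $R$ and $L$.*

The proof is in Section C. With $L=1$ and a fixed false formula, the number of accepted sequences grows only polynomially in the number of coins.

## 6 Consequences

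We give three applications, with proofs in Section E.

**A threshold for power sums.** Theorems 4.2 and 5.1 locate PSPACE-hardness in terms of the accuracy and the spread of the weights.

**Corollary 6.1.** *Consider binary models with weights in $[1/\kappa,1]$ and additive error $n/k$, where $2\le k\le n^{O(1)}$. The task can be solved with $O(\min\{k,\kappa\log k\})$ blocks. It is PSPACE-hard if $\min\{k,\kappa\}\ge n^\varepsilon$ for some fixed $\varepsilon>0$.*

Thus, when $\min\{k,\kappa\}=n^{o(1)}$, the task is not PSPACE-hard unless all of PSPACE can be decided with a subpolynomial number of blocks.

**Coins and communication.** We consider interactive proofs with completeness at least $2/3$, whose message lengths are determined by the input. Let $N$ be the input length, and let $k=k(N)\ge2$ be polynomially bounded and efficiently computable.

**Corollary 6.2.**

1. *Every language in PSPACE has a public-coin proof with perfect completeness, soundness error $2^{-k}$, and at most $k+N^{O(1)}\log k$ coins. The exponent depends only on the language. For each fixed $\varepsilon>0$, it also has a proof with $a=N^{O(1)}$ coins that remains sound under every distribution of the coins with min-entropy at least $a^\varepsilon$.*
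2. *Suppose a language has a proof with soundness error $2^{-k}$ in which the prover sends $b$ bits, with any number of rounds and public or private coins. Then the language can be decided with $O(1+b/k)$ blocks. In particular, it lies in PH if $b=O(k)$.*

Both parts are close to natural limits. Suppose false inputs are accepted on at most $2^s<2^a$ sequences, and true inputs on all of them. Then $2^s+1$ accepting transcripts consistent with one strategy certify a true input. So replacing $a^\varepsilon$ by $a^{o(1)}$ in part 1 would put PSPACE in nondeterministic time $2^{N^{o(1)}}$.

For part 2, the sum-check protocol [19] over a large binary field verifies the parity of the number of solutions of an $m$-clause 3-CNF formula with $b/k=O(m)$. A bound of $o\big((b/k)/\log(b/k)\big)$ blocks would decide this problem with $o(m/\log m)$ blocks. We know of no such algorithm, and the lower bound for parity circuits [14] excludes one that treats the formula as a black box.

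**Stochastic satisfiability.** An instance of stochastic MAX-3SAT is a 3-CNF formula with $m$ clauses, whose variables are set in a given order, some by a player and the others by fair coins. Its value is the expected number of satisfied clauses under optimal play. Approximating the value within $\varepsilon m$ is PSPACE-hard for some fixed $\varepsilon>0$ [9]. For ordinary MAX-3SAT, hardness of approximation survives the restriction to boundedly many occurrences per variable [21]. In the stochastic problem, this restriction brings the complexity down to PH.

**Corollary 6.3.** *If each random variable occurs in at most $\Delta\ge1$ clauses, then for $0<\varepsilon\le1$ the value can be approximated within $\varepsilon m$ with $O(\Delta/\varepsilon^2)$ blocks. For fixed $\Delta$ and $\varepsilon$, this task is not PSPACE-hard unless $\mathrm{PH}=\mathrm{PSPACE}$.*

## 7 Conclusion

The two elementary bounds on a power sum behave in opposite ways. Improving the MAP bound by a constant factor is PSPACE-hard. The summation bound can be improved by a factor $T$ with $O(T)$ quantifier blocks, however often the operations alternate. We leave open whether one fixed level of the polynomial hierarchy suffices for every fixed error per variable.

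# Supplement

## A Proof of Theorem 4.1

We prove a version that tolerates errors. A *log-kernel* is a tuple $g=(g_1,\dots,g_n)$, where $g_i$ is a real function of $x_{i:n}$ and $\sum_{x_i}e^{g_i}\le1$ for every $x_{i+1:n}$. For any log-kernel and any $w\ge0$,

$$\Phi_w\Big(\sum_iw_ig_i\Big)\le0.\tag{7}$$

Indeed, only $g_1$ depends on $x_1$. Eliminating $x_1$ replaces $e^{w_1g_1}$ by $(\sum_{x_1}e^{g_1})^{w_1}\le1$, including when $w_1=0$. The same argument then applies to $x_2,\dots,x_n$.

**Proposition A.1.** *Let $g^0,\dots,g^T$ be log-kernels with $g^0_i\equiv-\gamma$. Put*

$$h_t=\theta+\sum_ic_ig_i^{t-1},\qquad \ell_t=\Phi_{\mathbf 1}(h_t),$$

*and suppose that $h_t-\ell_t\le\sum_ig_i^t+\eta$ pointwise for $1\le t\le T$. Then, with $\lambda_t$ as in (5),*

$$\max_{t\le T}\ell_t\le\Phi_\tau(\theta)\le\sum_{t=1}^T\lambda_t\ell_t+\lambda_1\gamma\sum_ic_i+\eta.$$

*Proof.* Since $\tau+c=\mathbf 1$, inequalities (1) and (7) give

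$$\ell_t\le\Phi_\tau(\theta)+\Phi_c\Big(\sum_ic_ig_i^{t-1}\Big)\le\Phi_\tau(\theta).$$

For the upper bound, the hypothesis reads

$$\theta\le\ell_t+\eta+\sum_ig_i^t-\sum_ic_ig_i^{t-1}.$$

Multiply by $\lambda_t$ and sum over $t$. With $\lambda_{T+1}=0$ and $w_i^t=\lambda_t-c_i\lambda_{t+1}$, we get

$$\theta\le\sum_t\lambda_t\ell_t+\lambda_1\gamma\sum_ic_i+\eta+\sum_{t=1}^T\sum_iw_i^tg_i^t.\tag{8}$$

The weights $w_i^t$ are nonnegative, because $\lambda_t=\rho\lambda_{t+1}$ for $t<T$ and $c_i\le\rho$. They also satisfy

$$\sum_tw_i^t=1-c_i(1-\lambda_1)\ge\tau_i.$$

By monotonicity in the weights, (1) and (7),

$$\Phi_\tau\Big(\sum_t\sum_iw_i^tg_i^t\Big)\le\sum_t\Phi_{w^t}\Big(\sum_iw_i^tg_i^t\Big)\le0.$$

Applying $\Phi_\tau$ to (8) proves the claim. ∎

*Proof of Theorem 4.1.* Taking $g_i^t=\log q_i^t$, $\gamma=\log d$ and $\eta=0$ gives $\ell_T\le\Phi_\tau\le U_T$. The Gibbs variational principle gives

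$$\ell_{t+1}\ge\mathbb E_{q^t}h_{t+1}+H(q^t)=\ell_t+\sum_ic_i\,\mathbb E_{q^t}\log\frac{q_i^t}{q_i^{t-1}}\ge\ell_t,$$

since each expectation in the last sum is a conditional relative entropy. By (5), $U_{T+1}$ is a convex combination of $U_T$ and $\ell_{T+1}$. As $\ell_{T+1}\le\Phi_\tau\le U_T$, we have $U_{T+1}\le U_T$. Finally, $U_T-\ell_T\le\lambda_1\Lambda$, while $\lambda_1\le1/T$ and $\lambda_1\le\rho^{T-1}\le e^{-(T-1)/\kappa}$. ∎

## B Proof of Theorem 4.2

### B.1 Approximate Sums

We use Stockmeyer's theorem [30] in its relativized form. Given a circuit with gates for an oracle $h$, a deterministic algorithm estimates its number of accepted inputs within a factor $1+\zeta$, in time polynomial in its size and $1/\zeta$. The algorithm makes queries of the form $\exists u\,\forall v\;\mathsf C(u,v)=1$, where $\mathsf C$ is a circuit with $h$-gates. We call these $\Sigma_2^h$ queries.

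**Proposition B.1.** *Let $h:\mathcal X^i\to\mathbb Q$ have values of at most $p$ bits, and let $0<\zeta\le1$ be rational. Using $\Sigma_2^h$ queries, a deterministic algorithm finds an integer multiple of $\zeta$ within $\zeta$ of $\log\sum_ye^{h(y)}$. Its time is polynomial in $i\log d$, $p$, $1/\zeta$ and the bit length of $\zeta$.*

*Proof.* Binary search finds $h^*=\lfloor\max h\rfloor$. Put $K=\lceil16d^i/\zeta\rceil$. From $h(y)$ we can compute in polynomial time a nonnegative integer $M(y)$ within $1$ of $Ke^{h(y)-h^*}$. Since $K\sum_ye^{h(y)-h^*}\ge K$, the sum $\sum_yM(y)$ approximates this quantity with relative error at most $\zeta/16$.

The sum $\sum_yM(y)$ counts the pairs $(y,j)$ with $1\le j\le M(y)$, so Stockmeyer's theorem estimates it within a factor $1+\zeta/8$. Taking the logarithm and adding $h^*-\log K$, to sufficient precision, gives error at most $\zeta/2$. Round to the nearest multiple of $\zeta$. ∎

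### B.2 Accuracy

Put $\gamma=\lceil\log d\rceil\le2\log d$ and $\zeta=\min\{1,E\}/(10n)$. Let $T$ be the least positive integer for which $\lambda_1\gamma\sum_ic_i\le E/2$. This condition holds once $T\ge4\Lambda/E$, and also once $T\ge1+4\kappa\log(1+\Lambda/E)$, because $(1+y)^4\geq4y$. It therefore suffices to use $O(T)$ blocks.

Set $g_i^0=-\gamma$. Given $g^{t-1}$, define $h_t$ and $\ell_t$ as in Proposition A.1. For $0\le i\le n$, let $S_t(i,x_{i+1:n})$ be the estimate of $\log\sum_{x_{1:i}}e^{h_t(x)}$ returned by Proposition B.1. Define

$$g_i^t(x_{i:n})=S_t(i-1,x_{i:n})-S_t(i,x_{i+1:n})-2\zeta.$$

If $\hat q=e^{h_t-\ell_t}$, then

$$\log\hat q_i-4\zeta\le g_i^t\le\log\hat q_i.$$

Thus $g^t$ is a log-kernel, and the hypothesis of Proposition A.1 holds with $\eta=4n\zeta$. The number $S_t(n)$ is within $\zeta$ of $\ell_t$. Hence $\max_{t\le T}S_t(n)$ is within

$$E/2+4n\zeta+\zeta\le E$$

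of $\Phi_\tau(\theta)$.

The numbers involved stay short. With $M_0=\gamma$ and $M_t=\max|S_t|$,

$$M_t\le\max|\theta|+n(2M_{t-1}+2)+n\gamma+1.$$

Each $S_t$ is a multiple of $\zeta$, so one polynomial in the input size and $T$ bounds all bit lengths. The arguments of $S_t$ are partial assignments, whose length does not grow with $t$.

### B.3 Counting the Blocks

We describe an alternating procedure [6] that verifies an assertion $S_t(i,x_{i+1:n})=s$.

1. Existentially guess the answers to all $\Sigma_2^{h_t}$ queries. Run the algorithm of Proposition B.1 with these answers, within its time bound, and reject unless it outputs $s$.
2. Universally select one query $\exists u\,\forall v\;\mathsf C(u,v)=1$.
3. If its guessed answer was yes, choose $u$ existentially and $v$ universally, and set the target to $1$. Otherwise choose $u$ universally and $v$ existentially, and set the target to $0$.
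4. Existentially guess the values of $S_{t-1}$ needed by the $h_t$-gates in $\mathsf C(u,v)$. Reject unless the circuit evaluates to the target.
5. Universally select one guessed value and verify it recursively.

The procedure accepts when there is nothing to select. In particular, it makes no recursive call at $t=1$. By induction on $t$, a list of guesses passes the subsequent checks exactly when all its entries are correct. So the procedure accepts exactly the true assertions.

Each level uses at most six quantifier blocks and polynomial time, and each branch makes at most one recursive call per level. The total time along a branch is therefore $T$ times a fixed polynomial. The Cook–Levin construction turns the procedure into a quantified formula of polynomial size with $6T+O(1)$ blocks. Existentially quantifying over $s$ above a threshold lets us find each $S_t(n)$ by binary search. ∎

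## C Proof of Theorem 5.2

**The polynomials.** Write $\psi=Q_1y_1\cdots Q_my_m\,\phi(y)$. Represent literals by $z_k$ or $1-z_k$, and a clause by $1-\prod(1-\text{literal})$. Let $P_0$ be the product of the clause polynomials. It has degree at most $3m$ and agrees with $\phi$ on Boolean points.

For a polynomial $P$ and a coordinate $k$, let $P^0,P^1$ be its restrictions to $z_k=0,1$, and define

$$\mathrm{Lin}_kP=(1-z_k)P^0+z_kP^1,\qquad \forall_kP=P^0P^1,\qquad \exists_kP=1-(1-P^0)(1-P^1).$$

For $k=m,\dots,1$, apply $\mathrm{Lin}_1,\dots,\mathrm{Lin}_m$ and then the operator for $Q_k$. The successive results are $P_1,\dots,P_J$, and they satisfy (6).

Linearization preserves Boolean values, introduces no variable and does not increase total degree. Each quantifier is applied to a multilinear polynomial, so its result has degree at most $2m$. Each quantifier also removes its variable. Hence $P_J$ is the constant truth value of $\psi$.

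**Completeness.** In round $t$, each list gains at most $t$ claims, and $\mathcal L_J$ gains none. Every list therefore has at most $R^2$ entries, counted with repetition. It follows that the curves are well defined and that $P_{j-1}\circ\Gamma_{t,j}$ has degree at most $3m\cdot2R^2=D$. If $\psi$ is true, the prover sends these polynomials. All claims are then true, and all tests pass by (6).

**Soundness.** Fix a deterministic prover. A prefix $\sigma=(r_1,\dots,r_u)$, with $0\le u\le R$, determines the lists at the end of round $u$. Let $N_j$ be the largest number of accepted full sequences extending a prefix after which $\mathcal L_j$ contains a false claim. Put $N_j=0$ if there is no such prefix. Claims are never removed, so $N_0=0$. We show that, for $j\geq1$,

$$N_j\le D+DR\,2^L\,N_{j-1}.\tag{9}$$

Let $\sigma$ be such a prefix for level $j$. If $u=R$, it has only one extension. Otherwise $\sigma$ determines the next curve $\Gamma=\Gamma_{u+1,j}$ and polynomial $p=p_{u+1,j}$. If their test fails, no extension is accepted. If it passes, then $p\ne P_{j-1}\circ\Gamma$, since equality and (6) would make every claim in $\mathcal L_j$ true. Hence

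$$X=\{\xi\in\mathbb F:\ p(\xi)=P_{j-1}(\Gamma(\xi))\}$$

has at most $D$ elements.

Call a nonempty continuation $(r_{u+1},\dots,r_t)$ *lucky* if its concatenation belongs to $X$. There are at most $D$ lucky continuations of each length. In particular, at most $D$ full continuations are lucky.

Every other full continuation has a shortest nonempty prefix that is not lucky. That prefix consists of one word appended to an empty or lucky continuation. The number of such prefixes is therefore at most

$$(1+D(R-1))2^L\le DR\,2^L.$$

At the end of each of them, step 3 appends a false claim to $\mathcal L_{j-1}$. Each thus has at most $N_{j-1}$ accepted extensions, which proves (9).

If $\psi$ is false, the empty prefix has a false claim of level $J$. Put $M=DR\,2^L=6mR^32^L$, so that $M\ge2D$. Then (9) gives

$$N_J\le D(1+M+\dots+M^{J-1})\le2DM^{J-1}\le M^J.$$

**Circuit size.** The list lengths depend only on the round and the level. The Lagrange basis polynomials for the nodes $\omega_s$ can therefore be computed in advance. The verifier then needs $(mR)^{O(1)}$ additions, multiplications and equality tests in $\mathbb F$.

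For $\nu=2\cdot3^s$, the polynomial $Y^\nu+Y^{\nu/2}+1$ is irreducible over $\mathrm{GF}(2)$ [33]. Reduction modulo this trinomial takes $O(\nu)$ gates. Polynomial multiplication has explicit circuits of size $O(\nu\log\nu\log\log\nu)$ [27]. Since $\nu=O(RL)$, the size bound follows. ∎

## D Proof of Theorem 5.1

Deciding $\psi$ is PSPACE-complete, and adding dummy variables lets us assume that $m$ is large. Modify the circuit of Theorem 5.2 so that it also accepts whenever all coins are zero, and write it with NAND gates.

Introduce a sum variable for each coin, and a max variable for each message bit and each gate. Eliminate the gate variables first, and the remaining variables in the reverse of the order of play. For a gate with inputs $x,y$ and output $z$, put $u=1-z$ and use the penalty

$$xy-2ux-2uy+3u.$$

This is $0$ if the gate is correct and at least $1$ otherwise. Add the penalty $1-z_{\rm out}$ for the output gate. Let $\Pi$ be the total penalty and set $\theta=-a\Pi$.

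The model is binary and pairwise, and $\max\theta=0$. After the gate variables are eliminated, an accepted transcript has weight $1$ and a rejected one has weight at most $e^{-a}$. If $\psi$ is true, then $\Phi_\tau=a\log2$. If $\psi$ is false, then $\exp\Phi_\tau\le M^J+1+2^ae^{-a}\le3M^J$, so

$$\Phi_\tau\le\log3+2m^2\big(L\log2+\log(6mR^3)\big).\tag{10}$$

**Part 1.** Take $L=1$ and $R=a=m^s$, with a fixed integer $s>2/\varepsilon$. Then (10) is $O(m^2\log m)$, which is at most $a^\varepsilon$ for large $m$.

**Part 2.** Take $R=m^3$ and $L=m^s$. Then (10) is $O(a/m)$, which is at most $\varepsilon a$ for large $m$. The number of variables is at most $m^{s_0}L\log^2(2L)$ for an absolute constant $s_0$. For a fixed integer $s>s_0/\varepsilon$ and large $m$, this is at most $a^{1+\varepsilon}$.

**Part 3.** Start from part 1 with exponent $1/2$, and put $\beta=\lceil\log(2/\varepsilon)\rceil$. The penalty $\Pi$ is a sum of terms of magnitude at most $3$, each involving at most two variables. We apply the degree reduction of [21].

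Replace each variable by a group of max variables, placed at its position in the order. Repeat each term of $\Pi$ exactly $a$ times with unit weight, choosing the groups large enough that each member is used in at most one term. Connect each group by a constant-degree expander in which every set of at most half the vertices has at least as many outgoing edges as vertices. Charge $\beta+6$ for disagreement on each expander edge. For each former sum variable, add a new sum variable $r$, eliminated immediately after its group, and charge $\beta$ if $r$ differs from one designated member. Let $\theta'$ be minus the total charge.

Resetting a group to its majority value saves at least $\beta+6$ per changed member on the expander. It costs at most $\beta+6$ per changed member elsewhere, whatever the values of the other variables. The reset depends only on the group's own values, so by monotonicity every group may be restricted to constant assignments. In particular, $\max\theta'=0$.

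After this restriction, the only change from the original model is that each sum $\sum_yZ(y)$ has become $\sum_r\max_ye^{-\beta\mathbf 1[r\ne y]}Z(y)$. For $Z\ge0$,

$$\sum_yZ(y)\le\sum_r\max_ye^{-\beta\mathbf 1[r\ne y]}Z(y)\le(1+e^{-\beta})\sum_yZ(y).$$

Thus the new value lies between $\Phi_\tau$ and $\Phi_\tau+ae^{-\beta}$, and by (2) it is at most $a\log2$. It equals $a\log2$ when $\psi$ is true. Otherwise it is at most $\sqrt a+\varepsilon a/2$, which is at most $\varepsilon a$ for large $m$. ∎

## E Proofs of the Corollaries

*Proof of Corollary 6.1.* The upper bound is Theorem 4.2 with $\Lambda\le n\log2$ and $E=n/k$.

For hardness, we may assume $\varepsilon\le1/2$. In the instances of Theorem 5.1(2), raise every zero weight to a rational in $[n^{-\varepsilon},2n^{-\varepsilon}]$. By (1), the value changes by at most $2n^{1-\varepsilon}$. Since $n^{1-\varepsilon}\le a^{1-\varepsilon^2}=o(a)$, an estimate with error $n^{1-\varepsilon}$ still separates the two cases. ∎

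*Proof of Corollary 6.2.* For part 1, reduce the input to a formula of size $m=N^{O(1)}$, and run Algorithm 1 with $L=1$ and $R=a$. Suppose each coin sequence has probability at most $2^{-H}$. By Theorem 5.2, the soundness error is at most

$$(12ma^3)^{m(m+1)}\,2^{-H}.$$

For uniform coins, $H=a$, and $a=k+O(m^2\log(mk))$ makes this at most $2^{-k}$. For $H\ge a^\varepsilon$, taking $a=m^s$ with $s>2/\varepsilon$ makes it at most $2^{-a^\varepsilon/2}$ for large $m$.

For part 2, treat the prover's bits as max variables. Treat the verifier's message bits and its $a_0$ coins as sum variables. Eliminate the coins first, and then the messages in reverse chronological order. Put $\theta=0$ if the transcript is consistent with the coins and the verifier accepts. Put $\theta=-(n+k+3)$ otherwise.

A strategy is exactly a deterministic prover, and each coin sequence has one consistent transcript with it. If $p$ is the optimal acceptance probability, then

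$$2^{a_0}p\le\exp\Phi_\tau\le2^{a_0}p+2^ne^{-(n+k+3)}.$$

So $\exp\Phi_\tau\ge\frac23\,2^{a_0}$ on true inputs, and $\exp\Phi_\tau\le1.05\cdot2^{a_0-k}$ on false inputs. For $k\ge2$, the logarithms of these thresholds differ by more than $0.45k$. Apply Theorem 4.2 with $\Lambda=b\log2$ and $E=k/5$. ∎

*Proof of Corollary 6.3.* We may assume that $\varepsilon$ is rational and that every variable occurs, so $b\le3m$. Let $\theta$ be $\beta$ times the number of satisfied clauses, where $\beta=\varepsilon/\Delta$. Treat the random variables as sum variables, and let $\Delta_i$ be the number of clauses containing $x_i$.

Changing $x_i$ changes the number of satisfied clauses by at most $\Delta_i$. This property is preserved by maximizing or averaging over other variables, so it holds for every intermediate value function of the game. For real $u,v$, the inequality $0\le\log\cosh y\le y^2/2$ gives

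$$\frac{u+v}2\le\frac1\beta\log\frac{e^{\beta u}+e^{\beta v}}2\le\frac{u+v}2+\frac\beta8(u-v)^2.$$

Induction along the elimination order now yields

$$0\le\frac{\Phi_\tau-a\log2}\beta-\mathrm{val}\le\frac\beta8\sum_{i\ \mathrm{random}}\Delta_i^2\le\frac{3\varepsilon m}8,$$

where $\mathrm{val}$ is the value of the instance. It therefore suffices to compute $\Phi_\tau$ within $E=\beta\varepsilon m/2$. Since $\Lambda/E\le6\Delta\log2/\varepsilon^2$, Theorem 4.2 gives the stated number of blocks. ∎
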